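\documentclass[10pt,onecolumn,twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{pf}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em} \vspace{1ex}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OOO}{\mathcal{O}}
\newcommand{\NNN}{\mathcal{N}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\KKK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Sharp Threshold of Partial $\ell_1$ Recovery\\ for Sparse Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic in $n$ variables with a sparse Hessian has a partially sparse coefficient vector, since its affine part is dense. We determine how many random function values are needed to recover it by minimizing the $\ell_1$-norm of its quadratic coefficients in the orthonormal basis. The coordinates of the sample points are drawn independently from any fixed bounded, symmetric, atomless law, which includes uniform sampling in a cube. If the Hessian has $h$ nonzero entries on and above the diagonal, with $h\to\infty$ and $h=o(n^2)$, then for every given support and sign pattern there is a sharp threshold at $n+1+(2+o(1))\,h\log(n^2/h)$ points. The error is relative to the excess over $n+1$, even when that excess is much smaller than $n$. This is the threshold of a Gaussian matrix, and the dense block is needed for the two to agree. When the affine part is known, we compute the sharp threshold for star-shaped Hessians with $h=\lfloor n^\alpha\rfloor$, $0<\alpha<1$. It depends on the sampling law and can exceed the Gaussian one by an arbitrarily large factor.
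\end{abstract}

\begin{IEEEkeywords}
Partial sparse recovery, phase transitions, $\ell_1$-minimization, quadratic interpolation, derivative-free optimization.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{ partially} sparse vector is a pair $\bar x=(\bar x_1,\bar x_2)\in\RR^N\times\RR^r$ in which only the first block is expected to have few nonzero components. Given $k$ measurements $y=A_1\bar x_1+A_2\bar x_2$, one attempts to find it by solving
\begin{equation}\label{partial}
\min\|x_1\|_1\quad\operatorname{s.t.}\quad A_1x_1+A_2x_2=y.
\end{equation}
Recovery conditions for this program were given in~\cite{VL,Jacques,FMSY}. Bandeira, Scheinberg, and Vicente~\cite{BSV} analyzed it as ordinary $\ell_1$-minimization for the matrix $\PPP A_1$, where $\PPP$ projects onto the orthogonal complement of the range of $A_2$. They showed that, for Gaussian matrices, the dense block does not incur a logarithmic factor. In the Gaussian case the exact count is also available. By rotation invariance $\PPP A_1$ is equivalent to a Gaussian matrix with $k-r$ rows, so a given $\bar x_1$ with $h=o(N)$ nonzeros requires $r+(2+o(1))\,h\log(N/h)$ measurements (see~\cite{DT,ALMT}).

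A principal application behind~\cite{BSV} is not Gaussian. In derivative-free optimization one builds quadratic models of an expensive function of $n$ variables from its values. The $r=n+1$ affine coefficients are dense, while the $N=n(n+1)/2$ Hessian coefficients are often sparse. The same authors proved in~\cite{BSVdfo} that $\OOO(n\log^4n)$ uniform points in a cube suffice when $h=\OOO(n)$, and they asked whether the partial structure could improve the bound~\cite[Section~3.2]{BSVdfo}. The difficulty is that $A_2$ lists the sample points, so $A_1$ is a deterministic function of $A_2$. The projection $\PPP$ depends on every column to which it is applied.

Earlier methods do not locate the threshold for this problem. Restricted isometry bounds for bounded orthonormal systems~\cite{Rauhut} lose logarithmic factors, and the small-ball method~\cite{LM} loses constant factors. The Gaussian phase transition is known to be universal for matrices with independent entries~\cite{BLM,OT}. Abbasi, Salehi, and Hassibi~\cite{ASH} state a universality theorem for independent rows and apply it to quadratic measurements of matrices with a fixed fraction of nonzero entries. The recent sharp results on ellipsoid fitting~\cite{MW,KS} also concern $k$ of order $n^2$. In contrast, the Hessians of~\cite{BSVdfo} lead to $k$ of order $n\log n$, and for sparser Hessians the whole transition takes place at $k=n+o(n)$.

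The contribution of this paper is the sharp threshold. Let the sample points have independent coordinates with a fixed bounded, symmetric, atomless law, and let $h\to\infty$ with $h=o(n^2)$. We prove (Theorem~\ref{th:main}) that, for every given support and sign pattern, problem~(\ref{partial}) in the orthonormal basis passes from failure to stable recovery at
\begin{equation}\label{threshold}
k\;=\;n+1+(2+o(1))\,h\log(n^2/h).
\end{equation}
The theorem also covers the linear program of~\cite[(4)]{BSVdfo}, which penalizes the Hessian entries themselves. For uniform points in a cube, that program obeys~(\ref{threshold}) with each diagonal nonzero counted five times. A tridiagonal Hessian, for instance, requires $(4+o(1))\,n\log n$ values in the orthonormal basis and $(12+o(1))\,n\log n$ in the canonical one.

The agreement with the Gaussian count does not follow from matching moments. If the affine part is known, so that there is no projection, a Hessian with $\lfloor n^\alpha\rfloor$ nonzeros in one row, $0<\alpha<1$, has a threshold that depends on the sampling law. We compute it in Theorem~\ref{th:star}, and it can be an arbitrarily large multiple of the Gaussian one. Thus $\PPP A_1$ has the Gaussian threshold in situations where $A_1$ does not.

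Our proofs use several familiar ideas: inexact dual certificates~\cite{CP}, random rounding~\cite{LM,Livshyts}, delocalization through the resolvent~\cite{ESY}, and lower bounds for random polytopes by nets~\cite{LPRT}. Two devices handle the dependence between the blocks. Removing one variable changes $\PPP$ by a matrix of rank one. Reflecting sample points through the origin randomizes $\PPP$ and leaves $A_1$ unchanged.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\NNN(M)$ for the null space of $M$, $\circ$ for the entrywise product, and $t_+=\max(t,0)$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $\|X\|_{(p)}=(\EE|X|^p)^{1/p}$. The restriction of $v$ to a set $S$ is $v_S$. Limits are taken as $n\to\infty$, and \emph{w.h.p.} means with probability tending to one. For random quantities, $o(\cdot)$ is understood in probability. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters.

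\section{Quadratic interpolation at random points}\label{sec:model}

We first describe the measurement matrix.

\begin{definition}[Admissible law]
A random variable $\xi$ has an admissible law if it is bounded, symmetric, atomless, and $\EE\xi^2=1$. We set $\kappa=\EE\xi^4>1$ and $\psi(t)=(t^2-1)/\sqrt{\kappa-1}$.
\end{definition}

Fix such a law, and let $Z=(z_{il})\in\RR^{k\times n}$ have independent entries drawn from it. The rows of $Z$ are the sample points, and its columns are $Z_1,\dots,Z_n$. The $N$ columns of $A_1$ are indexed by the subsets $j$ of $[n]$ with one or two elements:
\[
a_{\{l,l'\}}=Z_l\circ Z_{l'},\qquad a_{\{l\}}=\psi(Z_l),\qquad A_1=(a_j)_j,\qquad A_2=(\mathbf 1,Z).
\]
The underlying functions form a bounded orthonormal basis of the polynomials of degree at most two. For $k\ge n+1$ the matrix $A_2$ has full column rank almost surely.

We allow a fixed weight $w\ge1$ on the diagonal. Let $w_j=1$ for pairs and $w_j=w$ for singletons, and consider
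\begin{equation}\label{weighted}
\min\sum_jw_j|(x_1)_j|\quad\operatorname{s.t.}\quad\|A_1x_1+A_2x_2-y\|\le\eta.
\end{equation}
The choice $w=1$, $\eta=0$ is~(\ref{partial}). For the uniform law $\frac12t^2=\psi(t)/\sqrt5+\frac12$, so $w=\sqrt5$, $\eta=0$ is the program of~\cite[(4)]{BSVdfo}.

We use without further comment the inequalities of Hoeffding and Bernstein, the matrix Bernstein inequality, and the bound $C(\sqrt k+\sqrt n)$ for the norm of a $k\times n$ matrix with independent, centered, bounded entries~\cite{Vershynin}. We also need the following classical results, in which $\chi$ is a vector of independent random signs.

\begin{theorem}\label{th:tools}
\begin{enumerate}[(a)]
\item (Hanson--Wright, see~\cite{RV}.) If $\zeta$ has independent centered coordinates bounded by a constant, then, with probability at least $1-2e^{-u}$,
\[
|\zeta^\top M\zeta-\EE\zeta^\top M\zeta|\le C(\|M\|_F\sqrt u+\|M\|u).
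\]
\item (Talagrand~\cite{Talagrand}.) If $f$ is convex and $\Lambda$-Lipschitz, then, for all $a$ and all $t>0$,
\[
\PP(f(\chi)\le a)\,\PP(f(\chi)\ge a+t)\le e^{-t^2/(16\Lambda^2)}.
\]
In particular, if $f\ge0$, its median is at least $(\EE f^2)^{1/2}-C\Lambda$.
\item (Kolmogorov, see~\cite[Lemma~8.1]{LT}.) For every $\delta>0$ there are $x_0,\delta_0>0$ such that, if $b\ne0$, $x\ge x_0$, and $x\|b\|_\infty\le\delta_0\|b\|$, then
\[
\PP(\ip b\chi>x\|b\|)\ge e^{-(1+\delta)x^2/2}.
\]
\end{enumerate}
\end{theorem}

By part (a) and Hoeffding's inequality, the coordinates of $(A_1,Z)v$ are subexponential with norm at most $C\|v\|$. They are independent and identically distributed, with mean zero, variance $\|v\|^2$, and fourth moment at most $C\|v\|^4$. Two further properties follow from known restricted isometry theorems (see also~\cite{FJ} for the second).

\begin{proposition}\label{pr:crude}
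Let $n^\alpha\le k=o(N)$ for a fixed $\alpha>0$, and let $q=\lfloor k/\log^5n\rfloor$. Then, w.h.p.,
\begin{enumerate}[(a)]
\item $\|(A_1,Z)v\|^2\le2k\|v\|^2$ for every $q$-sparse $v$;
\item $\frac12N\|\lambda\|^2\le\|A_1^\top\lambda\|^2\le2N\|\lambda\|^2$ for every $\lambda\in\RR^k$.
\end{enumerate}
\end{proposition}

\begin{pf}
Sample a bounded orthonormal system of $N+n$ functions at $k$ independent points. By~\cite[Theorem~4.4]{Rauhut}, the normalized matrix has restricted isometry constant of order $q$ less than one, with probability at least $1-e^{-ck/q}$, provided that $k/\log k\ge Cq\log^2q\,\log(N+n)$. This gives (a).

By~\cite[Section~3]{ALPT}, if $b_1,\dots,b_k\in\RR^N$, $k\le N$, are independent isotropic vectors with uniformly subexponential marginals, their Gram matrix $G$ satisfies
\[
\|G/N-\mathrm{Id}\|\le C\sqrt{k/N}\log(eN/k)+1/4
\]
with probability at least $1-Ce^{-c\sqrt k}-2\PP(\max_i|\|b_i\|^2/N-1|\ge1/4)$. The $i$th row of $A_1$ has squared norm $\frac12(\sum_lz_{il}^2)^2+\OOO(n)$, which is $(1+o(1))N$ uniformly in $i$. This gives (b).
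\end{pf}

\section{The threshold and the projected matrix}\label{sec:main}

Let $S$ be the support of $\bar x_1$ and $h=|S|$. Thus $h$ counts the nonzero Hessian entries on and above the diagonal. Set
\[
\sigma_j=w_j\operatorname{sign}((\bar x_1)_j),\qquad s=\|\sigma\|^2=\sum_{j\in S}w_j^2,\qquad\rho=N/s,\qquad L=\log\rho.
\]
Note that $h\le s\le w^2h$, and that $L=(1+o(1))\log(n^2/h)$ when $h=o(n^2)$. Our main result is the following.

\begin{theorem}\label{th:main}
Fix an admissible law, $w\ge1$, and $0<\varepsilon<1$. For each $n$ let $\bar x$ be a deterministic vector, with $h\to\infty$ and $h=o(n^2)$, and let $A=(A_1,A_2)$.
\begin{enumerate}[(i)]
\item If $k\ge n+1+(2+\varepsilon)sL$, then w.h.p. $\bar x$ is the unique solution of~(\ref{weighted}) with $y=A\bar x$ and $\eta=0$. On the same event, whenever $\|y-A\bar x\|\le\eta$, every solution $x^*$ of~(\ref{weighted}) satisfies $\|x_1^*-\bar x_1\|\le C\eta/\sqrt{sL}$.
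\item If $k\le n+1+(2-\varepsilon)sL$, then w.h.p. $\bar x$ is not a solution of~(\ref{weighted}) with $y=A\bar x$ and $\eta=0$.
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{sec:success} and~\ref{sec:failure}. Write $m=k-n-1$. Both proofs reduce, by monotonicity in $k$, to the range
\begin{equation}\label{standing}
s\to\infty,\qquad\rho\to\infty,\qquad sL\le m=\OOO(sL),
\end{equation}
which we assume in all the propositions below. Then $s=o(m)$, $k=o(N)$, and $L\le2\log n$. Also $m/\log n\to\infty$, because either $s>n$ or $L\ge\log(n/2)$. Hence polynomially many events of probability $e^{-cm}$ may be discarded.

For $I\subset[n]$, let $\PPP_I$ be the projection onto the orthogonal complement of $\operatorname{span}\{\mathbf 1,Z_l:l\notin I\}$. It has rank $m+|I|$, its range increases with $I$, and it is independent of $(Z_l)_{l\in I}$. We have $\PPP_\emptyset=\PPP$, and we abbreviate $\PPP_{\{l\}}$ and $\PPP_{\{l,l'\}}$ to $\PPP_l$ and $\PPP_{ll'}$. Note that
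\begin{equation}\label{rankone}
\PPP=\PPP_l-\frac{(\PPP_lZ_l)(\PPP_lZ_l)^\top}{\|\PPP_lZ_l\|^2}.
\end{equation}
We first show that these projections are spread evenly over the sample points.

\begin{proposition}\label{pr:deloc}
If $|I|\le m$, then $\max_i(\PPP_I)_{ii}\le Cm/k$ with probability at least $1-2ke^{-cm}$.
\end{proposition}

\begin{pf}
Let $Y$ consist of the columns $Z_l$, $l\notin I$, and let $m'=m+|I|+1$. We may assume that $m'\le k/8$, since otherwise the claim is trivial. Put $\tau=m'^2/k$ and
\[
H=\tau(YY^\top+\tau\,\mathrm{Id})^{-1},\qquad R=(Y^\top Y+\tau\,\mathrm{Id})^{-1},\qquad T=\tau\operatorname{tr}R/m'.
\]
Then $H\succeq\PPP_I$ and $\operatorname{tr}H=m'(1+T)$. Let $Y_i$ be the $i$th row of $Y$, written as a column, and define $R_i$ like $R$ with that row deleted. We have
\[
H_{ii}=(1+Y_i^\top R_iY_i)^{-1},\qquad0\le\operatorname{tr}R_i-\operatorname{tr}R\le1/\tau,\qquad\|R_i\|\le1/\tau.
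\]
Since $\|R_i\|_F^2\le\operatorname{tr}R_i/\tau$, Theorem~\ref{th:tools}(a) bounds $|Y_i^\top R_iY_i-\operatorname{tr}R_i|$ by $\frac12\operatorname{tr}R_i+Cu/\tau$. Take $u=cm'$ with $c$ small. With the stated probability, for all $i$,
\[
\frac T2-\frac1{50}\;\le\;\frac{m'}k\,Y_i^\top R_iY_i\;\le\;2T+\frac1{50}.
\]
Inserting the upper bound in $\sum_iH_{ii}=m'(1+T)$ gives $(1+T)(m'/k+2T+1/50)\ge1$, so $T>1/5$. The lower bound then gives $H_{ii}\le13m'/k$.
\end{pf}

Next, the projected columns are almost orthogonal, and each is affected little by any one variable.

\begin{proposition}\label{pr:orth}
Let $|I|\le2$, $l\notin I$, and $p\ge2$. Let each of $b,b'$ be a column of $A_1$ or a column $Z_t$ with $t\in I$. Then
\begin{align}
\big\|\,\|(\PPP_{I\cup\{l\}}-\PPP_I)b\|\,\big\|_{(p)}&\le C\sqrt p,\label{onevar}\\
\big\|\ip b{\PPP_Ib'}-m1_{\{b=b'\}}\big\|_{(p)}&\le C(\sqrt{mp}+p).\label{coherence}
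\end{align}
Moreover, w.h.p.,
\begin{equation}\label{colnorms}
\|\PPP a_j\|\le2\sqrt m\ \text{ for all }j,\qquad\|\PPP_lZ_l\|^2\ge m/2\ \text{ for all }l.
\end{equation}
\end{proposition}

\begin{pf}
Let $I'$ consist of $I$, $l$, and the variables occurring in $b$ and $b'$, and let $Q=\PPP_{I'}$. The vectors $b$, $b'$, and $Z_t$, $t\in I'\setminus I$, are independent of $Q$. For any two of them, $e$ and $e'$, apply Theorem~\ref{th:tools}(a) to $e+e'$ and $e-e'$. For $u\ge1$ we obtain
\begin{equation}\label{polar}
\PP\big(|\ip e{Qe'}-m1_{\{e=e'\}}|>C(\sqrt{mu}+u)\big)\le4e^{-u}.
\end{equation}

The matrix $\Pi=Q-\PPP_I$ projects onto the span of the at most five vectors $QZ_t$, $t\in I'\setminus I$. Outside an event of probability $Ce^{-cm}$, their Gram matrix has eigenvalues at least $m/2$, and then $\|\Pi b\|^2\le(2/m)\sum_t\ip{Z_t}{Qb}^2$. On the exceptional event we use $\|\Pi b\|\le\|Qb\|$. For $p\le m$, (\ref{polar}) gives
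\[
\big\|\,\|\Pi b\|\,\big\|_{(p)}\le C\sqrt p+C\sqrt m\,e^{-cm/(2p)}\le C\sqrt p.
\]
For $p>m$ the same bound follows from $\|\Pi b\|\le\|Qb\|$. It also holds for $b'$.

Now~(\ref{onevar}) follows from $\PPP_{I\cup\{l\}}-\PPP_I\preceq\Pi$, and~(\ref{coherence}) follows from $\ip b{\PPP_Ib'}=\ip b{Qb'}-\ip{\Pi b}{\Pi b'}$. Finally, (\ref{coherence}) with $p=cm$ and Markov's inequality give~(\ref{colnorms}).
\end{pf}

Both sides of the threshold are governed by the vector $g=A_1\sigma$. Let $J=\bigcup_{j\in S}j$, so that $|J|\le2s=o(m)$, and set $\bar g=\PPP_Jg$.

\begin{proposition}\label{pr:g}
We have $\|\bar g\|^2=(1+o(1))sm$, and w.h.p. $\sum_i\bar g_i^4\le L(sm)^2/k$.
\end{proposition}

\begin{pf}
The vector $g$ is independent of $\PPP_J$. Its coordinates are independent and centered, with variance $s$ and fourth moment at most $Cs^2$. Given $\PPP_J$, the variable $\|\bar g\|^2$ therefore has mean $s(m+|J|)$ and variance at most $Cs^2m$, and $\EE\bar g_i^4\le Cs^2(\PPP_J)_{ii}^2$. Apply Proposition~\ref{pr:deloc} and the inequalities of Chebyshev and Markov.
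\end{pf}

\section{Recovery above the threshold}\label{sec:success}

The proof has two ingredients. A dual certificate, in which the constant $2$ appears, forces any error vector to be concentrated near $S$. A rougher estimate excludes such vectors, and we begin with it.

\begin{proposition}\label{pr:narrow}
There is a constant $a>0$ such that, w.h.p., $\|\PPP A_1v\|\ge\sqrt m\,\|v\|/64$ for all $v$ with $\|v_{S^c}\|_1\le a\sqrt s\,\|v\|$.
\end{proposition}

\begin{pf}
\emph{Step 1: one vector.} Let $Q$ be a fixed projection of rank at least $m$. Let $\zeta$ have independent, identically distributed coordinates with mean zero, variance one, and fourth moment at most $C$. We claim that
\begin{equation}\label{smallball}
\PP(\|Q\zeta\|\le\sqrt m/8)\le2e^{-cm}.
\end{equation}
The difference $b$ of two independent copies of $\zeta$ has the same law as $\chi\circ b$. Choose a constant $K$ with $\EE b_i^21_{\{|b_i|\le K\}}\ge1$. Since $\sum_iQ_{ii}^2\le\operatorname{tr}Q$, we have $\sum_{|b_i|\le K}Q_{ii}b_i^2\ge m/2$ except with probability $e^{-cm}$. Condition on such a $b$ and on the signs $\chi_i$ with $|b_i|>K$. Then $\|Q(\chi\circ b)\|$ is a convex $K$-Lipschitz function of the other signs, with second moment at least $m/2$. By Theorem~\ref{th:tools}(b) it exceeds $\sqrt m/4$ except with probability $2e^{-cm}$. Thus the square of the probability in~(\ref{smallball}) is at most $3e^{-cm}$, which proves the claim.

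\emph{Step 2: one support.} Given a vector $v$ and $\Delta>0$, round each coordinate independently and without bias to a neighboring point of $\Delta\mathbb Z$. The result $\hat v$ satisfies, for every matrix $M$ with columns $M_j$,
\begin{equation}\label{round}
\operatorname{Var}\hat v_j\le\min(\Delta^2/4,\Delta|v_j|),\quad\PP(\hat v_j\ne0)\le|v_j|/\Delta,\quad\EE\|M(\hat v-v)\|^2=\sum_j\|M_j\|^2\operatorname{Var}\hat v_j.
\end{equation}

Fix a set $T$ of at most $2s$ columns of $A_1$, and let $I=\bigcup_{j\in T}j$. Let $M$ have the columns $\PPP_Ia_j$, $j\in T$, and $\PPP_IZ_l$, $l\in I$. There are $d\le6s$ of them. By Theorem~\ref{th:tools}(a), they all have norm at most $2\sqrt m$ except with probability $e^{-cm}$.

Suppose that this holds and that $\|Mv\|\le\sqrt m/32$ for a unit vector $v$. Round $v$ with $\Delta=1/(64\sqrt d)$. By~(\ref{round}) and Markov's inequality, some outcome has $\|\hat v-v\|\le1/64$ and $\|M(\hat v-v)\|\le\sqrt m/32$. Hence $\|M\hat v\|\le\sqrt m\,\|\hat v\|/8$. There are only $e^{Cd}=e^{o(m)}$ grid points of norm at most $2$, and~(\ref{smallball}) applies to each nonzero one conditionally on $\PPP_I$. So the least singular value of $M$ is at least $\sqrt m/32$, except with probability $e^{-c_1m}$ for a constant $c_1>0$. As in~\cite[Section~IV]{BSV}, the bound passes to the projected matrix: for $v$ supported on $T$,
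\begin{equation}\label{onT}
\|\PPP A_1v\|=\min_{v'}\Big\|\PPP_I\Big(A_1v+\sum_{l\in I}v_l'Z_l\Big)\Big\|\ge\sqrt m\,\|v\|/32.
\end{equation}

\emph{Step 3: the cone.} Let $b_0=\min(c_1/10,1/1000)$ and $a=b_0^2$. There are at most $(e\rho/(4b_0))^{4b_0s}\le e^{5b_0m}$ sets $T\supset S$ with $|T\setminus S|\le4b_0s$. So w.h.p. (\ref{onT}) holds for all of them, together with~(\ref{colnorms}).

Take a unit vector $v$ with $\|v_{S^c}\|_1\le a\sqrt s$, and round it with $\Delta=b_0/\sqrt s$. The total variance is at most $b_0^2/4+b_0^3\le b_0^2$. The expected number of nonzeros outside $S$ is at most $b_0s$. Some outcome therefore has at most $4b_0s$ nonzeros outside $S$, $\|\hat v-v\|\le2b_0$, and $\|\PPP A_1(\hat v-v)\|\le4b_0\sqrt m$. Thus $\|\PPP A_1v\|\ge((1-2b_0)/32-4b_0)\sqrt m\ge\sqrt m/64$.
\end{pf}

The certificate is $\lambda=\PPP g/m$.

\begin{proposition}\label{pr:cert}
Let $m=\lceil(2+\varepsilon)sL\rceil$ and $u=A_1^\top\PPP g/m$. There is a constant $\beta>0$ such that
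\begin{equation}\label{cert}
\sum_{j\in S}(u_j-\sigma_j)^2+\sum_{j\notin S}\big(|u_j|-(1-\beta)\big)_+^2=o(s).
\end{equation}
\end{proposition}

\begin{pf}
Choose $0<\beta<1/4$ with $(1+\varepsilon/2)(1-2\beta)^2>(1+\beta)^2$.

\emph{Step 1: second moments.} We claim that, for every $j$,
\begin{equation}\label{second}
\EE(u_j-\sigma_j)^2\le C/L.
\end{equation}
Write $mu_j=\sum_{j'\in S}\sigma_{j'}\Gamma_{j'}$, where $\Gamma_{j'}=\ip{a_{j'}}{\PPP a_j}$. By~(\ref{coherence}), the at most three terms with $j'\subset j$ add up to $m\sigma_j$ plus an error of second moment $\OOO(m)$.

If $j'\ne j''$ are pairs, some variable $l$ lies in exactly one of them. Replacing $Z_l$ by $-Z_l$ preserves $\PPP$ and the law of $Z$, and changes the sign of $\Gamma_{j'}\Gamma_{j''}$. So these terms are orthogonal, and the sum over the pairs $j'\not\subset j$ has second moment $\OOO(sm)$.

The singletons $\{l\}$ with $l\notin j$ remain. For distinct $l,l'\notin j$ put
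\[
T_l=\ip{a_{\{l\}}}{\PPP_la_j},\qquad T_l^{l'}=\ip{a_{\{l\}}}{\PPP_{ll'}a_j}.
\]
By~(\ref{onevar}) with $p=4$, both $\Gamma_{\{l\}}-T_l$ and $T_l-T_l^{l'}$ have second moment $\OOO(1)$. The variables $T_l$ and $T_l^{l'}$ have mean zero with respect to $Z_l$, and $T_l^{l'}$ does not depend on $Z_{l'}$. Therefore
\[
\EE T_lT_{l'}=\EE(T_l-T_l^{l'})(T_{l'}-T_{l'}^l)=\OOO(1).
\]
Since $\EE T_l^2=\OOO(m)$, the sum over these singletons has second moment $\OOO(sm+s^2)$. This proves~(\ref{second}).

Call a variable \emph{light} if it belongs to at most $\sqrt s\,L^{-1/4}$ elements of $S$. At most $2\sqrt s\,L^{1/4}$ variables are not light. Hence at most $s+4s\sqrt L$ indices $j$ lie in $S$ or contain no light variable. By~(\ref{second}), they contribute $o(s)$ to~(\ref{cert}). We assign each remaining $j$ to a light variable $l\in j$.

\emph{Step 2: removing a light variable.} For light $l$, the vector
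\[
g^l=\PPP_l\Big(g-\sum_{j'\ni l}\sigma_{j'}a_{j'}\Big)
\]
is independent of $Z_l$. We show that
\begin{equation}\label{close}
\|\PPP g-\bar g\|+\max_{l\text{ light}}\|g^l-\bar g\|=o(\sqrt{sm}).
\end{equation}
By~(\ref{second}), $\|\PPP g\|^2=m\ip\sigma u=(1+o(1))sm$. Since $\PPP\bar g=\PPP g$, Proposition~\ref{pr:g} gives $\|\bar g-\PPP g\|^2=\|\bar g\|^2-\|\PPP g\|^2=o(sm)$. By~(\ref{colnorms}), $\|\PPP g-\PPP g^l\|\le CL^{-1/4}\sqrt{sm}$. Finally, (\ref{rankone}), (\ref{colnorms}), and Hoeffding's inequality give, w.h.p. for all light $l$,
\[
\|g^l-\PPP g^l\|=\frac{|\ip{g^l}{Z_l}|}{\|\PPP_lZ_l\|}\le C\sqrt{\frac{\log n}m}\,\|g^l\|.
\]
These three estimates imply~(\ref{close}).

Let $t^l$ be $g^l$ with its entries of modulus above $2\sqrt{sm}/L$ set to zero. At such an entry, either $|\bar g_i|>\sqrt{sm}/L$ or $|g_i^l|\le2|g_i^l-\bar g_i|$. By Proposition~\ref{pr:g}, uniformly in the light $l$,
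\begin{equation}\label{trunc}
\|g^l-t^l\|\le2\|g^l-\bar g\|+\sqrt{L^3sm/k}=o(\sqrt{sm}).
\end{equation}

\emph{Step 3: variances.} Let $M_0=0$ if $s\le n/\log^3n$, and $M_0=L^2$ otherwise. We claim that, w.h.p.,
\begin{equation}\label{regular}
\#\{l':\|\bar g\circ Z_{l'}\|>(1+\beta/2)\sqrt{sm}\}\le M_0.
\end{equation}
The matrix $W=(z_{il}^2-1)$ has norm at most $C\sqrt k$ w.h.p. Hence
\[
\sum_{l'}\big(\|\bar g\circ Z_{l'}\|^2-\|\bar g\|^2\big)^2=\|W^\top(\bar g\circ\bar g)\|^2\le CL(sm)^2,
\]
and the count in~(\ref{regular}) is $\OOO(L)$.

Suppose now that $s\le n/\log^3n$. This is where the dense block helps. Condition on $\PPP_{l'}$, and denote its columns by $p_i$. They satisfy $\sum_ip_ip_i^\top=\PPP_{l'}$, and $\|p_i\|^2\le Cm/k$ by Proposition~\ref{pr:deloc}. The matrix Bernstein inequality gives, w.h.p. for all $l'$,
\[
\Big\|\sum_i(z_{il'}^2-1)p_ip_i^\top\Big\|\le C\sqrt{\frac{m\log n}k}=o(1).
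\]
As $\PPP g$ lies in the range of $\PPP_{l'}$, we get $\|\PPP g\circ Z_{l'}\|=(1+o(1))\sqrt{sm}$ uniformly in $l'$. With~(\ref{close}) this proves~(\ref{regular}).

By~(\ref{close})--(\ref{regular}), there is a deterministic sequence $\delta_n\to0$ such that the following event $\mathcal G_l$ holds w.h.p. for all light $l$ simultaneously:
\begin{gather*}
\|g^l-t^l\|\le\delta_n\sqrt{sm},\qquad\|g^l\|\le(1+\beta)\sqrt{sm},\\
\#\{l'\ne l:\|g^l\circ Z_{l'}\|>(1+\beta)\sqrt{sm}\}\le M_0.
\end{gather*}
The event $\mathcal G_l$ is determined by the columns other than $Z_l$.

\emph{Step 4: tails.} Let $j$ be assigned to $l$. By~(\ref{rankone}), $mu_j=\ip{t^l}{a_j}+R_j$, where
\[
R_j=\ip{g^l-t^l}{a_j}-\frac{\ip{g^l}{Z_l}\ip{Z_l}{\PPP_la_j}}{\|\PPP_lZ_l\|^2}+\sum_{j'\ni l}\sigma_{j'}\ip{a_{j'}}{\PPP a_j}.
\]
Set $p=2L$. Let $R_j'$ equal $R_j$ on $\mathcal G_l\cap\{\|\PPP_lZ_l\|^2\ge m/2\}$, and zero elsewhere. Hoeffding's inequality in $Z_l$, the Cauchy--Schwarz inequality, and~(\ref{coherence}) give
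\[
\|R_j'\|_{(p)}\le C\delta_n\sqrt{smp}+C\sqrt s\,p+CL^{-1/4}\sqrt{smp}=o(m).
\]
Here we used $j\notin S$ in the last term. For large $n$ the bound is at most $\beta m/e$, and so
\[
\EE(|R_j'|/m-\beta)_+^2\le\beta^{2-p}\,\EE|R_j'/m|^p\le\rho^{-2}.
\]

For the main term, condition on the columns other than $Z_l$ and assume $\mathcal G_l$. Then $\ip{t^l}{a_j}$ is a sum of independent centered variables bounded by $C\sqrt{sm}/L$. Its variance is at most $(1+\beta)^2sm$, except for at most $M_0$ of the indices $j$ assigned to $l$. Outside these exceptions, Bernstein's inequality gives
\[
\PP(|\ip{t^l}{a_j}|>xm)\le2\exp\left(-\frac{(1+\varepsilon/2)x^2L}{(1+\beta)^2+Cx/\sqrt L}\right).
\]
By the choice of $\beta$, this is at most $2\rho^{-(1+c)x/(1-2\beta)}$ for all $x\ge1-2\beta$ and large $n$. Integrating,
\[
\EE\big(|\ip{t^l}{a_j}|/m-(1-2\beta)\big)_+^2\le C\rho^{-1-c}.
\]
For the exceptional $j$ the variance is still $\OOO(sm)$, and the same expectation is at most $C\rho^{-c}$.

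Consequently, on an event of probability tending to one, the expected contribution of the assigned indices to~(\ref{cert}) is at most
\[
C(N\rho^{-2}+N\rho^{-1-c}+nM_0\rho^{-c}).
\]
The first two terms are $o(s)$. So is the third, because $M_0\ne0$ implies that either $s\ge n$, or $n/s\le\log^3n$ and $\rho\ge n/2$. Markov's inequality completes the proof.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:main}(i)]
The quantity $\|\PPP A_1v\|=\min_{v'}\|A_1v+A_2v'\|$ does not decrease when points are added, so it suffices to bound it for $m=\lceil(2+\varepsilon)sL\rceil$.

Let $x^*$ solve~(\ref{weighted}) and let $v=x_1^*-\bar x_1$. Since $\bar x$ is feasible and $w\ge1$, we have $\ip\sigma v+\|v_{S^c}\|_1\le0$. By~(\ref{cert}), $u=A_1^\top\lambda$ is within $o(\sqrt s)$ of a vector $u'$ with $u_S'=\sigma_S$ and $\|u_{S^c}'\|_\infty\le1-\beta$. Also $\lambda=\PPP\lambda$, and w.h.p. $\|\lambda\|\le C\sqrt{s/m}$. Therefore
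\[
\beta\|v_{S^c}\|_1\le-\ip{u'}v\le o(\sqrt s)\|v\|+C\sqrt{s/m}\,\|\PPP A_1v\|.
\]
If $\|\PPP A_1v\|<c\sqrt m\,\|v\|$ with $c$ small enough, then $\|v_{S^c}\|_1\le a\sqrt s\,\|v\|$, which contradicts Proposition~\ref{pr:narrow}. Hence $c\sqrt m\,\|v\|\le\|\PPP A_1v\|\le2\eta$. When $\eta=0$ we get $x_1^*=\bar x_1$, and then $x_2^*=\bar x_2$ because $A_2$ has full column rank.
\end{pf}

\section{Failure below the threshold}\label{sec:failure}

We must now exclude every certificate. Call $\lambda\in\NNN(A_2^\top)$ \emph{dual feasible} if $|\ip\lambda{a_j}|\le w_j$ for all $j$. We will show that such a vector has squared norm at most about $1/(2L)$, apart from a few large entries.

Let $I_2=\{l\in[n]:l>n/2\}$, and let $I_1\subset[n]\setminus I_2$ be nonempty and deterministic. Let $\KKK$ be the set of pairs with one element in each, and put
\[
L'=\log(|\KKK|/s),\qquad\omega_i=\frac1{|\KKK|}\sum_{j\in\KKK}(a_j)_i^2=(1+o(1))\frac1{|I_1|}\sum_{l\in I_1}z_{il}^2.
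\]
The last estimate holds uniformly in $i$ by Hoeffding's inequality.

\begin{proposition}\label{pr:dual}
Assume that $\liminf L'/L>0$, and let $0<\mu<1$. For every small enough fixed $\gamma>0$ and $\theta=\rho^\gamma/\sqrt k$, w.h.p. every dual feasible $\lambda$ satisfies $\|\lambda\|\le2$ and
\begin{equation}\label{short}
\sum_{i:\,|\lambda_i|\le\theta}\omega_i\lambda_i^2\le\frac{1+\mu}{2L'}.
\end{equation}
\end{proposition}

\begin{pf}
Fix $\alpha\in(0,1]$ with $k\ge n^\alpha$. Here $\alpha=1$ would do, but Section~\ref{sec:star} needs smaller values. Choose $\delta>0$ and $0<\gamma\le\alpha/8$ such that, for large $n$,
\[
(1+\delta)^3\le(1-\delta)(1+\mu/2)(1-\mu/4),\qquad9\gamma L\le\mu L'/4.
\]
Then $\theta L\to0$. The bound $\|\lambda\|\le2$ follows from Proposition~\ref{pr:crude}(b), since $\|A_1^\top\lambda\|^2\le N+w^2n$.

\emph{Step 1: random signs and a net.} We replace $Z$ by a matrix $Z'$ with the same law, and prove~(\ref{short}) for the corresponding $A_1'=(a_j')_j$ and $A_2'$. Condition on a $Z$ satisfying Proposition~\ref{pr:crude}(a). There are two cases.

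\emph{Case 1: $k\le s\rho^{4\gamma}$.} Multiply each entry in the columns $I_2$ by its own random sign. Divide $\KKK$ into $B=|I_2|$ blocks according to the element in $I_2$. Let $D=k$, let $\mathcal T$ be a $\rho^{-1/2}$-net of the ball of radius $2$ in $\RR^k$, and put $\lambda(t)=t$ for $t\in\mathcal T$.

\emph{Case 2: $k>s\rho^{4\gamma}$.} Now $m=o(k)$, so $s\le n$ and $\rho\ge n/2$. A net of $\RR^k$ would be too large. Instead, multiply the $i$th row of $Z$ by a random sign $\chi_i$. Then $A_1'=A_1$, while $\NNN(A_2'^\top)\subset\chi\circ\NNN(Z^\top)$. Regard $\KKK$ as a single block, so that $B=1$. Let $D=m+1=\dim\NNN(Z^\top)$, let $\mathcal T$ be a $\rho^{-1/2}$-net of the ball of radius $2$ in $\NNN(Z^\top)$, and put $\lambda(t)=\chi\circ t$.

In both cases we can take $|\mathcal T|\le e^{DL}$, and the $\omega_i$ are unchanged. There are independent sign vectors $\chi^1,\dots,\chi^B$ such that
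\begin{equation}\label{rad}
U_j:=\ip{\lambda(t)}{a_j'}=\sum_i\chi_i^b\,t_i\,(a_j)_i\qquad\text{for $j$ in block $b$.}
\end{equation}
With $q=\lfloor k/\log^5n\rfloor$, let $f_b$ be the maximum of $\ip Uv-\|v\|_1$ over all $q$-sparse $v$ supported in block $b$ with $\|v\|\le1$. Equivalently, $f_b$ is the Euclidean norm of the at most $q$ largest numbers $(|U_j|-1)_+$ in that block. Put
\[
f=\Big(\sum_bf_b^2\Big)^{1/2},\qquad F(t)=\{i:|t_i|\le2\theta\},\qquad V(t)=\sum_{i\in F(t)}\omega_it_i^2.
\]

Suppose that $A_1'$ satisfies Proposition~\ref{pr:crude}(b) and that a dual feasible $\lambda$ violates~(\ref{short}). Take $t\in\mathcal T$ with $\|\lambda-\lambda(t)\|\le\rho^{-1/2}$. If $|\lambda_i|\le\theta$ and $i\notin F(t)$, then $|\lambda_i|\le|\lambda_i-\lambda(t)_i|$. So the square root of the left side of~(\ref{short}) is at most $\sqrt{V(t)}+C\rho^{-1/2}$. Moreover, $f\le\|A_1'^\top(\lambda-\lambda(t))\|$, because $|\ip\lambda{a_j'}|\le1$ on $\KKK$. For large $n$ we obtain
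\begin{equation}\label{bad}
V(t)\ge\frac{1+\mu/2}{2L'}\qquad\text{and}\qquad f\le2\sqrt s.
\end{equation}
The first condition does not involve the signs. We fix $t$ satisfying it and bound the probability of the second. We also condition on the signs $\chi_i^b$ with $i\notin F(t)$.

\emph{Step 2: many large correlations are expected.} The variances $V_j=\sum_{i\in F(t)}t_i^2(a_j)_i^2$, $j\in\KKK$, are at most $C$ and have average $V(t)\ge1/(2L)$. Hence a fraction at least $c/L$ of them satisfy $V_j\ge(1-\delta)V(t)$. For such $j$ apply Theorem~\ref{th:tools}(c) with
\[
x=(1+\delta)\sqrt{\frac{2L'}{(1-\delta)(1+\mu/2)}}.
\]
This is allowed because $x\to\infty$ and $x\theta/\sqrt{V_j}=\OOO(\theta L)\to0$. We have $x\sqrt{V_j}\ge1+\delta$, and the random part of~(\ref{rad}) is symmetric. Whatever the conditioned part may be,
\[
\PP(|U_j|\ge1+\delta)\ge e^{-(1-\mu/4)L'}\ge s\rho^{9\gamma}/|\KKK|.
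\]
Let $X_b$ count the $j$ in block $b$ with $|U_j|\ge1+\delta$. If such good indices form a fraction $\pi_b$ of block $b$, then $\min(\EE X_b,q)\ge\pi_b\min(s\rho^{9\gamma}/B,q)$. The blocks have equal size, so
\begin{equation}\label{counts}
\sum_b\min(\EE X_b,q)\ge\frac cL\min(s\rho^{9\gamma},Bq).
\end{equation}
The right side is of larger order than $D\rho^{3\gamma}$. In Case 1 this follows from $D=k\le s\rho^{4\gamma}$, $B\ge n/2$, and $\rho^{3\gamma}\le n^{3/4}$. In Case 2 it follows from $D=\OOO(sL)$, $k>s\rho^{4\gamma}$, and $\rho\ge n/2$.

\emph{Step 3: concentration.} Let $v$ be as in the definition of $f_b$. Proposition~\ref{pr:crude}(a) shows that the gradient of $\ip Uv$ in the remaining signs has norm at most $2\theta\|A_1v\|\le3\rho^\gamma$. Thus each $f_b$ is nonnegative, convex, and $3\rho^\gamma$-Lipschitz, and so is $f$.

Clearly $f_b^2\ge\delta^2\min(X_b,q)$. If $\PP(X_b>q)\le n^{-4}$, then $\EE f_b^2\ge\delta^2(\EE X_b-n^{-2})$. Otherwise Theorem~\ref{th:tools}(b) gives
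\[
\PP(f_b\le\delta\sqrt q/2)\le n^4e^{-cq\rho^{-2\gamma}}\le1/2,
\]
and $\EE f_b^2\ge\delta^2q/8$. With~(\ref{counts}), we conclude that $\EE f^2\ge D\rho^{3\gamma}$ for large $n$. Since $D\ge s$, another application of Theorem~\ref{th:tools}(b) gives $\PP(f\le2\sqrt s)\le2e^{-cD\rho^\gamma}$. The probability that~(\ref{bad}) holds for some $t\in\mathcal T$ is therefore at most $2e^{DL-cD\rho^\gamma}$, which tends to zero.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:main}(ii)]
Removing points enlarges the feasible set, so we may take $m=\lfloor(2-\varepsilon)sL\rfloor$. If $\bar x$ is a solution, linear programming duality provides a dual feasible $\lambda$ with $\ip\lambda{a_j}=\sigma_j$ on $S$. Since $\lambda=\PPP_J\lambda$, we have $s=\ip\lambda g=\ip\lambda{\bar g}$.

Apply Proposition~\ref{pr:dual} with $I_1=[n]\setminus I_2$ and $\mu=\varepsilon/2$. Then $L'=L-\OOO(1)$ and $\omega_i=1+o(1)$. Let $F=\{i:|\lambda_i|\le\theta\}$. As $\|\lambda\|\le2$, we have $|F^c|\le4k\rho^{-2\gamma}$, and Proposition~\ref{pr:g} gives
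\[
\|\bar g_{F^c}\|^2\le\Big(|F^c|\sum_i\bar g_i^4\Big)^{1/2}\le2\rho^{-\gamma}\sqrt L\,sm=o(s^2).
\]
Hence
\begin{equation}\label{flatpart}
\ip{\lambda_F}{\bar g}\ge(1-o(1))s.
\end{equation}
By~(\ref{short}) and the Cauchy--Schwarz inequality, $s^2\le(1+\varepsilon/2+o(1))\,sm/(2L)\le(1-\varepsilon^2/4+o(1))s^2$. This is impossible for large $n$.
\end{pf}

\section{Recovery without the dense block}\label{sec:star}

Suppose now that the affine part is known and has been subtracted, so that one solves
\begin{equation}\label{nodense}
\min\sum_jw_j|(x_1)_j|\quad\operatorname{s.t.}\quad A_1x_1=A_1\bar x_1.
\end{equation}
Theorem~\ref{th:main} suggests a threshold at $2sL$. The next theorem shows that this can be false. Without the projection, the columns that share a variable with all of $S$ have correlations of larger variance with the certificate.

\begin{theorem}\label{th:star}
Fix an admissible law, $w\ge1$, and $\alpha,\varepsilon\in(0,1)$. Let $\bar x_1$ be deterministic with support $S=\{\{1,l\}:2\le l\le h+1\}$, where $h=\lfloor n^\alpha\rfloor$. Put
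\[
\vartheta=\frac{1-\alpha}{2-\alpha},\qquad\Phi(t)=\left(\EE\frac{\xi^2}{1-t+t\vartheta\xi^2}\right)^{-1},\qquad c_*=\max_{0\le t\le1}\Phi(t).
\]
If $k\ge(2c_*+\varepsilon)h\log(N/h)$, then w.h.p. $\bar x_1$ is the unique solution of~(\ref{nodense}). If $k\le(2c_*-\varepsilon)h\log(N/h)$, then w.h.p. it is not a solution. We have $c_*\ge1$, with strict inequality exactly when $\kappa\vartheta>1$. For each $\alpha$, the constant $c_*$ is unbounded over the admissible laws.
\end{theorem}

\begin{pf}
\emph{The constant.} By the Cauchy--Schwarz inequality, $\Phi(t)$ is the minimum of $\EE(1-t+t\vartheta\xi^2)\varphi(\xi)^2$ subject to $\EE\xi\varphi(\xi)=1$. The minimizer is $\varphi_t(z)=\Phi(t)z/(1-t+t\vartheta z^2)$. So $\Phi$ is concave, and it is continuous by dominated convergence. For $t<1$, differentiation gives $\Phi'(t)=\EE(\vartheta\xi^2-1)\varphi_t(\xi)^2$. Since $\Phi(0)=1$ and $\Phi'(0)=\kappa\vartheta-1$, the criterion for $c_*>1$ follows. Also $1/\Phi(1/2)\le2\,\EE\min(\xi^2,1/\vartheta)$, which is arbitrarily small when the variance is carried by rare large values.

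Because $\Phi(1)=\vartheta<1$, the maximum is attained at some $t_*<1$. There $\Phi'(t_*)\le0$, with equality if $t_*>0$. Thus $\varphi=\varphi_{t_*}$ is bounded and odd, and
\begin{equation}\label{phi}
\EE\xi\varphi(\xi)=1,\qquad\EE\varphi(\xi)^2=c_*,\qquad\vartheta\,\EE\xi^2\varphi(\xi)^2\le c_*.
\end{equation}

Here $s=h$ and $\log(n/s)=(\vartheta+o(1))L$. By monotonicity we may take $k=\lceil(2c_*+\varepsilon)sL\rceil$ for recovery and $k=\lfloor(2c_*-\varepsilon)sL\rfloor$ for failure. Set $m=k$, replace every $\PPP_I$ by the identity, and replace $\NNN(A_2^\top)$ by $\RR^k$. Then Propositions~\ref{pr:g}, \ref{pr:narrow}, and~\ref{pr:dual} hold with the same proofs. In the first, the bound on $(\PPP_J)_{ii}$ is trivial. In the second, the columns $Z_l$ are omitted from $M$, and the bound on $\|a_j\|$ is Hoeffding's inequality. In the third, $k\ge n^\alpha$ and only Case 1 occurs.

\emph{Recovery.} Let $\zeta_i=\sum_{l\ge2}\sigma_{\{1,l\}}z_{il}$, $\lambda_i=\varphi(z_{i1})\zeta_i/k$, and $u=A_1^\top\lambda$. Then $\|\lambda\|^2=(1+o(1))c_*s/k$. Each $u_j$ is the average of $k$ independent copies of a variable with mean $\sigma_j$ and sub-Gaussian norm $\OOO(\sqrt s)$. So the indices in $S$ and the singleton $\{1\}$ contribute $\OOO(s/L)$ to the expectation of~(\ref{cert}).

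By~(\ref{phi}), the second moment of that variable is $c_*(s+\OOO(1))$ if $1\notin j$. It is at most $(c_*/\vartheta)(s+\OOO(1))$ if $j$ is a pair containing $1$. For a small constant $\beta$, Bernstein's inequality for subexponential variables, integrated as in Proposition~\ref{pr:cert}, bounds the expected contribution of the remaining indices by
\[
CN\rho^{-1-c}+Cn(n/s)^{-1-c}=o(s).
\]
So~(\ref{cert}) holds, and the proof of Theorem~\ref{th:main}(i) applies with this $\lambda$.

\emph{Failure.} If $\bar x_1$ is a solution, there is a dual feasible $\lambda$ with $\ip\lambda g=s$, where $g_i=z_{i1}\zeta_i$. Apply Proposition~\ref{pr:dual} with a common $\gamma$, first for $I_1=[n]\setminus I_2$ and then for $I_1=\{1\}$. With $F=\{i:|\lambda_i|\le\theta\}$, we obtain
\[
\sum_{i\in F}\lambda_i^2\le\frac{1+\mu+o(1)}{2L},\qquad\vartheta\sum_{i\in F}z_{i1}^2\lambda_i^2\le\frac{1+\mu+o(1)}{2L}.
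\]
Let $d_i=1-t_*+t_*\vartheta z_{i1}^2$. Chebyshev's inequality gives $\sum_ig_i^2/d_i=(1+o(1))ks/c_*$. The bound~(\ref{flatpart}) holds as before, with $\bar g=g$. Hence
\[
(1-o(1))s^2\le\sum_{i\in F}d_i\lambda_i^2\,\sum_i\frac{g_i^2}{d_i}\le(1+\mu+o(1))\frac{ks}{2c_*L}.
\]
For small $\mu$ this contradicts $k\le(2c_*-\varepsilon)sL$.
\end{pf}

Knowing the affine part still reduces the total number of points, since here $sL=o(n)$. The comparison with Theorem~\ref{th:main} concerns the number of equations left for the Hessian: $2sL$ after the projection, and $2c_*sL$ without it. The uniform law has $\kappa=9/5$, so for it $c_*=1$. For every admissible law with $\kappa>2$, the two thresholds differ when $\alpha<(\kappa-2)/(\kappa-1)$.

\section{Concluding Remarks}

We have found the asymptotic number of random function values that partial $\ell_1$-minimization needs for a given quadratic with a sparse Hessian, for every admissible law and throughout the range $h\to\infty$, $h=o(n^2)$. Each affine coefficient costs one value. In the orthonormal basis, each nonzero Hessian coefficient costs $(2+o(1))\log(n^2/h)$ values, wherever it is located.

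The event on which recovery succeeds depends on the support and the signs. Our lower bound therefore applies to the partial null space property of~\cite{BSV}, but our upper bound does not, and we have not determined the sharp threshold for that property. Our argument also does not cover polynomials of higher degree with a dense part of degree at least two, because removing one variable then changes $\PPP$ by a matrix of large rank.

\end{document}
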